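# Minimum-Cost Multi-UAV Routing with Partial Observations using a Static Planner

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by surveillance with unmanned aerial vehicles, we study a routing problem with $N$ independent targets. Each is a Markov chain on an arbitrary state space, observed exactly when visited and not at all otherwise. In each period we pay a monotone subadditive cost for the set of targets visited, such as the length of a tour from a depot. We also incur a loss, such as missed events or tracking error, whose expectation is never increased by a more recent visit. We show that this partially observed control problem reduces to static prize-collecting routing. Any constant-factor static planner gives a policy whose discounted cost is within a factor $O(1+\log\min\{N,1/(1-\alpha)\})$ of the optimal closed-loop cost, where $\alpha$ is the discount factor. This order is optimal among policies that make polynomially many black-box calls to the planner. Under a hard constraint on the mission flown in each period, and given a constant-factor solver for the most valuable mission, we come within a factor $1+\epsilon$ of the optimal loss by flying $O(\epsilon^{-1}\log^2N)$ missions instead of one. No comparable reduction exists for the reward collected.

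## 1 Introduction

Mission planning for unmanned aerial vehicles (UAVs) can draw on good algorithms for static problems: given a value for each target, find routes that trade value against flight cost. In surveillance, however, the targets change while nobody is watching, and a visit also informs later decisions. The resulting problem is a partially observed Markov decision process (POMDP) with exponentially many states and actions. Le Ny, Dahleh and Feron [LDF07] took this gap as their starting point. They obtained Whittle's index [Whi88] in closed form for two-state targets and free travel, and left more general state spaces to future work.

In this paper we ask how much harder the dynamic problem is than the static one. We keep the information structure of [LDF07]: the sites are independent Markov chains, and a visit reveals the current state. We allow arbitrary state spaces and dynamics, and we charge for the routes flown. The flight cost in a period depends only on the set of sites visited, as when vehicles return to base between periods. The objective is to minimize flight cost plus loss.

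The answer is a logarithmic factor. From a constant-factor static planner and forecasts of each site's expected loss, we build a policy within a factor $O(1+\log\min\{N,T\})$ of the optimum of the POMDP, where $T$ is the effective horizon (Theorem 5.1). It computes no value function, and the guarantee does not depend on the size or mixing time of the chains. The logarithm cannot be removed by any efficient black-box use of the planner (Theorem 7.1). A second policy handles hard fleet constraints, using additional vehicles (Theorem 6.2).

Earlier guarantees concern more restricted models. For positively correlated two-state sites, Guha, Munagala and Shi [GMS10] give a $(2+\epsilon)$-approximation of the average reward, with extensions to a class of monotone bandits and to switching costs. Two-state channels are also treated in [LZ10], and under matching constraints in [RM27]; see [NM26] for a survey. General travel costs were introduced in [LDF08], which gives a relaxation and a heuristic. A single Markov source with a sampling cost is studied in [SSL25]. For chains that are frozen when not selected, [GJSS19] gives a reduction to a class of greedy static algorithms. We know of no earlier guarantee for partially observed restless sites with general state spaces and general routing costs.

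Our technique is closest to work on deterministic requests. When these are known in advance, tour costs admit an $O(\log\log\min\{N,T\})$-approximation [BO20], and periodic visit requirements can be met with daily tours $O(\log N)$ times longer than optimal [BEJ+17]. Azar and Touitou [AT20] turn a prize-collecting algorithm into a logarithmically competitive algorithm for requests announced online together with their delay costs. We borrow from them the use of geometric cost levels, the treatment of very cheap elements as free, and the prepayment of future losses. The idea of balancing accumulated loss against a service cost comes from [DGS01, LPRS07], and comparison with a weaker server from [KP00].

These results do not apply directly, because in our problem no request is announced. A visit can come too early to be useful, and the optimal policy may know that a site is quiet when our forecast says otherwise. Our main tool is a comparison of two policies on the same sample path (Lemma 4.1). Any competitor must either have visited a site more recently than we have, or suffer in expectation at least the loss that we forecast for it.

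Section 2 formulates the problem, and section 3 shows that two natural policies fail. Section 4 proves the comparison lemma and derives an allocation index for general state spaces. Section 5 contains the main reduction, section 6 treats a fixed fleet, and section 7 proves the lower bounds. We write $\log$ for the logarithm in base 2, and $w(S)=\sum_{i\in S}w_i$.

## 2 Problem Formulation

There are $N\ge2$ sites. The state $(x^i_t)_{t\ge0}$ of site $i$ is a Markov chain on a standard Borel space, not necessarily time-homogeneous. The chains are independent and unaffected by the vehicles. The states $x_0^i$ are known. This is no restriction, since the first transition can encode any prior.

In period $t\ge1$, a policy selects a set $S_t$ of sites, based on its earlier observations and possibly an independent random seed. It then observes $x^i_t$ for $i\in S_t$. Let $\tau^i_t$ be the time of its last visit to $i$ up to and including $t$, with $\tau_t^i=0$ if there is none.

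Site $i$ incurs the loss $L^i_t=\ell^i(\tau^i_t,t)$ in period $t$. Here $\ell^i(s,t)$ is a nonnegative integrable function of $x^i_s,\dots,x^i_t$, with $\ell^i(t,t)=0$. Its *forecast* is

$$g^i(s,t)=E[\ell^i(s,t)\mid x^i_s].$$

We assume throughout that a more recent visit does not increase the expected loss:

$$E[\ell^i(s,t)\mid x^i_0,\dots,x^i_u]\ \ge\ g^i(u,t),\qquad s\le u\le t. \tag{1}$$

This covers the following cases, where we omit the superscript $i$.

1. *Missed events:* $\ell(s,t)=r_t(x_t)\mathbb 1\{s<t\}$ with $r_t\ge0$. The sites of [LDF07] have two states $s_1,s_2$ and $r_t(x)=R\,\mathbb 1\{x=s_1\}$.
2. *Tracking:* $\ell(s,t)=\|x_t-E[x_t\mid x_s]\|^2$, for square-integrable vector states.
3. *Hidden backlog:* $\ell(s,t)=\phi_t\big(\sum_{s<u\le t}r_u(x_u)\big)$, with $r_u\ge0$, $\phi_t$ nondecreasing and $\phi_t(0)=0$.

In cases 1 and 3, $\ell(s,t)$ is nonincreasing in $s$ on every path. In case 2, (1) is the optimality of the conditional mean.

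Visiting $S$ in one period costs $c(S)$. We assume $c(\emptyset)=0$, $c(\{i\})>0$, and

$$c(S)\le c(S\cup S')\le c(S)+c(S'). \tag{2}$$

Examples are the length of a shortest tour through $S$ and a depot, or the number of limited-range vehicles needed to cover $S$. For $\alpha\in(0,1)$, we wish to minimize

$$J(\pi)=E^\pi\Big\{\sum_{t\ge1}\alpha^{t-1}\Big(c(S_t)+\sum_{i=1}^NL^i_t\Big)\Big\}.$$

We write $J^*$ for the infimum over all policies. The *effective horizon* $T$ is the least integer with $\alpha^T\le1/2$, so $T\le\lceil1/(1-\alpha)\rceil$. We also consider the undiscounted problem with a finite horizon $T$.

The static version of the problem is, for a set of sites $A$ and penalties $w\in\mathbb R_+^A$,

$$V(A,w)=\min_{O\subseteq A}\ \{c(O)+w(A\setminus O)\}.$$

**Definition 2.1.** A *$\gamma$-planner*, $\gamma\ge1$, takes $(A,w)$ and returns a set $A'\subseteq A$ and a number $b'\ge c(A')$, the cost of its flight plan, such that the *value* $b'+w(A\setminus A')$ is at most $\gamma V(A,w)$.

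For tours from a depot in a metric space, [GW95] gives a polynomial-time 2-planner.

## 3 Failure of the Greedy and Site-by-Site Policies

The simplest use of a planner is to minimize the expected cost of the current period. Suppose only one site has losses, and visiting it costs 1. Its state never changes. With probability $p=1-\alpha$, it produces an event of value $1/(2p)$ in every period. The greedy policy never visits it and pays $1/(2(1-\alpha))$. Visiting once, and continuing only if the site is productive, costs at most $1+p/(1-\alpha)=2$. The ratio is therefore linear in the horizon. A similar example appears in [SSL25].

One could instead solve each site's control problem optimally, at the price $c(\{i\})$ per visit. Let $c(S)=1$ for all nonempty $S$, and let each site lose $1/2$ in each period in which it is not visited. No site then asks for a visit, and the cost is $N/2$ times that of visiting all sites in every period. A good policy has to account both for the value of information and for the sharing of routes.

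## 4 Forecasts and the Achievable Performance

### 4.1 Comparing Two Policies

We run our policy $\pi$ and an arbitrary competitor $\sigma$ on the same realization of the chains. Each sees only its own observations. Starred quantities $S^*_t,\tau^{*i}_t,L^{*i}_t$ refer to $\sigma$. Let $\mathcal H_s$ be the information of $\pi$ at the end of period $s$. For $s<t$, define

$$G^i_s(t)=g^i(\tau^i_s,t),\qquad \tilde G^i_s(t)=G^i_s(t)\,\mathbb 1\{\tau^{*i}_t\le\tau^i_s\}.$$

Thus $G^i_s(t)$ is our forecast at time $s$, assuming no further visit. The quantity $\tilde G_s^i(t)$ is used only in the analysis. It keeps the forecast when $\sigma$ makes no visit to $i$ in $(\tau_s^i,t]$.

**Lemma 4.1.** *Fix $i$ and $t$. Let $Z_0,\dots,Z_{t-1}$ be nonnegative random variables, with $Z_s$ measurable with respect to $\mathcal H_s$.*

1. *If $\sum_sZ_s\ge1$ whenever $i\notin S_t$, then $E\,L^i_t\le E\sum_sZ_sG^i_s(t)$.*
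2. *If $\sum_sZ_s\le K$ for a constant $K$, then $E\sum_sZ_s\tilde G^i_s(t)\le K\,E\,L^{*i}_t$.*

*Proof.* We drop the superscript $i$. Let $\mathcal K_u$ be generated by $x_0,\dots,x_u$, the entire paths of the other sites, and the seeds of both policies. By independence, the Markov property and (1),

$$E[\ell(r,t)\mid\mathcal K_u]\ \ge\ g(u,t)=E[\ell(u,t)\mid\mathcal K_u],\qquad r\le u\le t. \tag{3}$$

The decisions of either policy, up to and including its first decision to visit the site after time $u$, are determined by $\mathcal K_u$. So are the observations on which those decisions are based. Hence, for $r\le u$, the following variables are $\mathcal K_u$-measurable:

$$Z_s\mathbb 1\{\tau_s=u\},\qquad Z_s\mathbb 1\{\tau_s=r,\ \tau_t=u\},\qquad Z_s\mathbb 1\{\tau_s=u,\ \tau^*_t=r\}.$$

Multiply (3) by the second variable, take expectations, and sum over $r\le u$. This gives $E[Z_sL_t]\le E[Z_s\ell(\tau_s,t)]$. The equality in (3), multiplied by the first variable and summed over $u$, shows that the right side is $E[Z_sG_s(t)]$. Summing over $s$ proves part 1, since $L_t=0$ when the site is visited at $t$.

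Using the third variable in the same way gives

$$E[Z_s\tilde G_s(t)]\le E[Z_sL^*_t\,\mathbb 1\{\tau^*_t\le\tau_s\}]\le E[Z_sL_t^*].$$

Summing over $s$ proves part 2. □

### 4.2 An Index for General State Spaces

As a first application, suppose each visit costs $\lambda>0$, so that $c(S)=\lambda|S|$. This is the cost form of the Lagrangian problem used to define Whittle's index. For a site last visited at time $s$, define the index

$$\nu^i_t=\sum_{s<u\le t}\alpha^{u-t}g^i(s,u).$$

**Proposition 4.2.** *If $c(S)=\lambda|S|$, visiting site $i$ whenever $\nu^i_t\ge\lambda$ has discounted cost at most $2J^*$.*

*Proof.* Consider one site. Let $s$ be 0 or a visit time, and let $s'$ be the next visit time, which is known at time $s$. Put $F=\sum_{s<u<s'}\alpha^{u-1}g(s,u)$. If $s'=\infty$, the partial sum up to $t$ is less than $\alpha^{t-1}\lambda$ for every $t$, so $F=0$. Otherwise the rule gives

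$$F\le\alpha^{s'-2}\lambda,\qquad F+\alpha^{s'-1}g(s,s')\ge\alpha^{s'-1}\lambda.$$

By part 1 of Lemma 4.1, our expected cost is at most the expected sum of $F+\alpha^{s'-1}\lambda$ over the finite cycles.

Charge $\sigma$ for its visits in $(s,s']$, plus $\sum_{s<u\le s'}\alpha^{u-1}\tilde G_s(u)$. By part 2, the expected total charge is at most its cost. If $\sigma$ visits in $(s,s')$, the charge is at least $\alpha^{s'-2}\lambda$. If it visits only at $s'$, the charge is $F+\alpha^{s'-1}\lambda$. If it does not visit, the charge is $F+\alpha^{s'-1}g(s,s')$. Each of these is at least $\max\{F,\alpha^{s'-1}\lambda\}$. □

## 5 Dynamic Routing with a Static Planner

### 5.1 The Patrol Policy

For $s\le u$, let $\mathrm{Plan}(A,s,u)$ denote a call to the planner on $A$ with penalties $w_i=\sum_{s<t\le u}G^i_s(t)$. The sites in $A\setminus A'$ are said to be *abandoned* on $(s,u]$. The value of the call is zero if $u=s$.

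The following recursive procedure controls the periods $(s,e]$, given a set $A$ with a flight plan of cost $b$. It hands control to a cheaper patrol for as long as the forecasts allow, and then visits all of $A$.

> $\mathrm{Patrol}(A,b,s,e)$. While $A\ne\emptyset$ and $s<e$:
>
> 1. Find $u\in[s,e]$ such that $\mathrm{Plan}(A,s,u)$ has value at most $b/2$, and either $u=e$ or $\mathrm{Plan}(A,s,u+1)$ has value greater than $b/2$. Let $(A',b')$ be the output of $\mathrm{Plan}(A,s,u)$.
> 2. Run $\mathrm{Patrol}(A',b',s,u)$.
> 3. If $u<e$, visit $A$ in period $u+1$.
> 4. Set $s\leftarrow u+1$.

The *patrol policy* divides time into blocks $(a,a+T]$, for $a=0,T,2T,\dots$. At the start of a block, it computes $(A,b)=\mathrm{Plan}(\{1,\dots,N\},a,a+T)$ and runs $\mathrm{Patrol}(A,b,a,a+T)$. It makes no other visits.

**Theorem 5.1.** *Consider independent sites satisfying (1), a cost satisfying (2), and a $\gamma$-planner. Let*

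$$\rho=\gamma\,\min\{3\log T+6,\ \ 6\log(\gamma N)+19\}.$$

*The patrol policy has cost at most $\rho J^*$ in the problem with horizon $T$, and at most $4\rho J^*$ in the discounted problem. It makes $O(N\log(2\gamma)\log(2T))$ planner calls per period.*

The rest of this section proves the theorem.

### 5.2 Preliminaries

Fix a block. A *step* is one iteration of the loop, with data $(A,b,s,u,A',b')$, all known at time $s$. Its value is the value of $\mathrm{Plan}(A,s,u)$, and its children are the steps of the call made in line 2. The initial planner call is the *root step*, with $s=a$, $u=a+T$ and value $v_0$.

A non-root step is *full* if $u<e$. Its *window* is then $W=(s,u+1]$. The window of the root is the block. We use two facts.

**(F1)** *In a step with $s>a$, every site of $A$ was visited in period $s$.* If the step is not the first of its call, the previous iteration made this visit. Otherwise the step has the same $s$ as its parent, whose set contains $A$, and we conclude by induction.

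**(F2)** *The full steps whose windows contain a given period lie on one path from the root. Along it, $b$ decreases by a factor of at least 2 at each level.* Indeed, different steps of one call occupy disjoint periods, the children of a step lie in $(s,u]$, and $b'\le b/2$.

We can now bound the number of calls. Every step has $b'\le\gamma c(A)$, and every non-root step has $b\ge c(A)$. So a nonempty set persists for at most $2+\log\gamma$ levels of the recursion, and the depth is at most $N(2+\log\gamma)$. The steps starting at a given time lie on one path, and each finds $u$ by bisection with $O(\log(2T))$ calls.

### 5.3 The Cost of a Block

Let $B$ be the sum of $b$ over the full steps of the block.

**Lemma 5.2.** *The expected undiscounted cost of the block is at most $E[v_0+\tfrac32B]$.*

*Proof.* The flights cost at most $B$.

Suppose $i\notin S_t$, and take the deepest step with $i\in A$ and $t\in(s,u]$. The root qualifies, so there is one. If $i$ were in $A'$, the call $\mathrm{Patrol}(A',b',s,u)$ would either visit $i$ at $t$ or contain a deeper such step. Hence $i$ is abandoned on an interval containing $t$. Apply part 1 of Lemma 4.1, with $Z_s$ counting the steps that start at $s$ and abandon $i$ on such an interval. The expected loss is then at most $E\sum_{\text{steps}}w(A\setminus A')$.

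A step of value $v$ has $w(A\setminus A')=v-b'$. It has at most one child that is not full, and that child has value at most $b'/2$. The terms $-b'$ therefore cover the values of all non-root steps that are not full. What remains is at most $v_0+B/2$. □

### 5.4 Comparison with an Arbitrary Policy

Write $c^*_t=c(S^*_t)$, and let

$$C^*=E\Big\{\sum_{0<t\le a+T}c^*_t+\sum_{a<t\le a+T}\ \sum_iL^{*i}_t\Big\}.$$

Flights before the block are included because $\sigma$ may enter the block better informed than we are.

Consider the root or a full step. Let $w_i=\sum_{t\in W}G^i_s(t)$ and $\tilde w_i=\sum_{t\in W}\tilde G^i_s(t)$. Let $\bar W=W$ if $s>a$, and $\bar W=(0,\max W]$ if $s=a$. Put $O=A\cap\bigcup_{t\in\bar W}S^*_t$.

For $i\in A\setminus O$ and $t\in W$, we have $\tau^{*i}_t\le\tau^i_s$. This follows from (F1) if $s>a$, and from $\tau^{*i}_t=0$ if $s=a$. Thus $w_i=\tilde w_i$ outside $O$, and (2) gives

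$$V(A,w)\le\sum_{t\in\bar W}c^*_t+\tilde w(A). \tag{4}$$

For the root, (4) and part 2 of Lemma 4.1 give

$$E\,v_0\le\gamma C^*. \tag{5}$$

For a full step, line 1 gives

$$b<2\gamma V(A,w). \tag{6}$$

**Lemma 5.3.** $E\,B\le\gamma(2\lceil\log T\rceil+1)\,C^*$.

*Proof.* Give the root depth 0. The sets $\bar W$ of the full steps of one depth are disjoint. Apply part 2 of Lemma 4.1 with $K=1$, letting $Z_s$ indicate that such a step starts at $s$ with $i\in A$ and $t\in W$. By (4) and (6), these steps contribute at most $2\gamma C^*$ to $E\,B$.

A step of depth greater than $\lceil\log T\rceil$ has $b\le v_0/T$. There are at most $T$ full steps, since they fly in different periods. These deeper steps therefore contribute at most $v_0$ in total, and (5) completes the proof. □

**Lemma 5.4.** $E\,B\le4\gamma(\log(\gamma N)+3)\,C^*$.

*Proof.* For a full step, let $\beta=b/(4\gamma)$ and $A^+=\{i\in A:c(\{i\})>\beta/N\}$. Then $c(A\setminus A^+)\le\beta$, and any $S_t^*$ that meets $A^+$ has $c^*_t>\beta/N$. Using $O\cup(A\setminus A^+)$ as a solution of the static problem, (6) gives

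$$2\beta<\beta+\sum_{t\in\bar W}c^*_t\,\mathbb 1\{\beta<Nc^*_t\}+\tilde w(A^+).$$

Subtracting $\beta$ and truncating each flight term at $\beta$, we get

$$\beta\le\sum_{t\in\bar W}\min\{c^*_t,\beta\}\,\mathbb 1\{\beta<Nc^*_t\}+\tilde w(A^+). \tag{7}$$

Sum (7) over the full steps. For fixed $t$, the steps with $t\in\bar W$ have values of $\beta$ separated by factors of at least 2, by (F2). (If $t\le a$, their windows all contain $a+1$.) Those with $\beta\le c^*_t$ contribute at most $2c^*_t$. At most $\log N+1$ have $c^*_t<\beta<Nc^*_t$. Period $t$ thus contributes at most $(\log N+3)c^*_t$.

Next fix $i$ and $t$. A step with $i\in A^+$ has $c(\{i\})\le b<4\gamma Nc(\{i\})$. By (F2), at most $K=\log(\gamma N)+3$ of these steps have $t\in W$. Let $Z_s$ count those that start at $s$. By part 2 of Lemma 4.1, their terms $\tilde G^i_s(t)$ have expected sum at most $K\,E\,L^{*i}_t$. Hence $E\sum\beta\le KC^*$. □

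*Proof of Theorem 5.1.* By (5) and Lemmas 5.2 to 5.4, a block has expected cost at most $\rho C^*$. With horizon $T$, there is one block and $C^*=J(\sigma)$.

In the discounted problem, multiply the bound for block $(kT,(k+1)T]$ by $\alpha^{kT}$ and sum over $k$. If $t$ lies in block $k$, then $\alpha^{kT}\le2\alpha^{t-1}$, because $\alpha^{T-1}>1/2$. The loss $L^{*i}_t$ receives weight $\alpha^{kT}$. The flight cost $c^*_t$ receives weight $\sum_{j\ge k}\alpha^{jT}\le2\alpha^{kT}$. Hence $J(\pi)\le4\rho J(\sigma)$ for every $\sigma$. □

## 6 Dynamic Routing with a Fixed Fleet

We now replace the flight cost by a constraint. Let $\mathcal F$ be the family of *missions*, the sets that the fleet can visit in one period. We assume that $\mathcal F$ contains the singletons and is closed under taking subsets. The competitor must choose $S^*_t\in\mathcal F$. The objective is the expected loss alone, either discounted or over a finite horizon. The fleet of [LDF07] corresponds to $\mathcal F=\{S:|S|\le M\}$.

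### 6.1 The Static Problem

Our policy needs to select sites and to charge them payments that no single mission can capture much of.

**Definition 6.1.** A *pricing routine with overhead $m\in\mathbb N$* takes a set $A$, weights $w\in\mathbb R_+^A$ and an integer $n\ge1$. It returns at most $mn$ missions, with union $A'\subseteq A$, and payments $0\le y\le w$ such that

$$y_i=w_i\ \text{ for } i\in A\setminus A',\qquad y(F\cap A)\le y(A)/n\ \text{ for all }F\in\mathcal F.$$

**Lemma 6.1.** *There is a polynomial-time pricing routine in each of the following cases.*

1. *$\mathcal F=\{S:|S|\le M\}$. Here $m=1$.*
2. *A mission is a set covered by $M$ tours of length at most $D$ from a depot in a metric space, and every site is within distance $D/4$ of the depot. Here $m=32$.*
3. *$\mathcal F$ is arbitrary, and we have a polynomial-time solver which, for any nonnegative weights, returns a mission with at least $1/\gamma$ of the maximum weight. Here $m=O(\gamma\log N)$.*

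*Proof.* **Case 1.** If $|A|\le nM$, take $A'=A$ and $y=0$. Otherwise let $A'$ consist of the $nM$ heaviest sites, let $\theta$ be their least weight, and put $y_i=\min\{w_i,\theta\}$. Then $y(F\cap A)\le M\theta\le y(A)/n$.

**Case 2.** Run the rooted prize-collecting Steiner tree algorithm of [GW95] on $A$, with penalties $w$ and with distances multiplied by $\lambda>0$. It raises a dual variable for each component not containing the depot, and deactivates a component when the duals inside it exhaust its penalties. It has three properties:

- The duals of the sets cut by an edge sum to at most the cost of that edge.
- Every site outside the final tree belonged to a deactivated component.
- The tree costs at most twice the sum of the duals.

Charge each dual increase to a site of the component whose penalty is not yet exhausted, and let $y_i$ be the total charge to $i$. We obtain a tree $\mathcal T$, of length $|\mathcal T|$, and payments $y\le w$ with equality outside $\mathcal T$. They satisfy

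$$\lambda|\mathcal T|\le2y(A),\qquad y(O)\le\lambda|\mathcal T'|\ \text{ for every tree $\mathcal T'$ joining $O\subseteq A$ to the depot.} \tag{8}$$

Let $X=8nMD$. A tree of length at most $X$ is covered by $32n$ missions: double it, cut the resulting walk into pieces of length $D/2$, and join the first and last site of each piece to the depot.

We may assume $w\ne0$. Start with $\lambda=2w(A)/X$, for which $|\mathcal T|\le X$, and halve $\lambda$ as long as the tree stays this short. If a short tree contains all sites of positive weight, return it with $y=0$. By (8), the tree contains all those sites once $\lambda D$ is below the least positive weight, so the search has polynomial length.

Otherwise we reach a $\lambda$ with a short tree $\mathcal T$ and payments $y$, such that $\lambda/2$ gives a tree longer than $X$ and payments $y'$. By (8),

$$\frac{\lambda X}{4}<y'(A)\le\frac\lambda2|\mathcal T|+w(A\setminus\mathcal T)\le2y(A).$$

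Hence $y(A)\ge\lambda nMD\ge n\,y(F\cap A)$ for every mission $F$. We return $\mathcal T$ and $y$.

**Case 3.** If $n\ge N$, cover $A$ by singletons and take $y=0$. Otherwise let $k=\lceil2\gamma n\ln(2nN)\rceil$. To *peel* a weighted set, call the solver on the remaining sites and remove the mission returned, provided that it has more than $1/(2\gamma n)$ of the remaining weight. Repeat up to $k$ times. There are two outcomes:

- The process *stalls*. Then every mission has at most $1/(2n)$ of the remaining weight.
- It completes $k$ rounds. Then at most $1/(2nN)$ of the initial weight remains.

Order $A$ by decreasing $w$, and peel each prefix with unit weights. Each prefix is either covered or leaves a nonempty stalled remainder. If $A$ is covered, take $y=0$. Otherwise consider the shortest prefix that is not covered. Let $P$ be its remainder, $j$ its last site, and $\theta=w_j$. The sites before $j$ are covered by at most $k$ missions.

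Now peel the sites from $j$ on, with weights $w$, and let $Q$ be the remainder. Take $A'=A\setminus Q$, which uses at most $2k=O(\gamma n\log N)$ missions. If this last peeling stalls, let $y=w$ on $Q$ and $y=0$ elsewhere. If it does not, then $w(Q)\le\theta/(2n)$. Let $y=\theta$ on $P$, $y=w$ on $Q$, and $y=0$ elsewhere. This is consistent, since $P\cap Q\subseteq\{j\}$. For every mission $F$,

$$y(F\cap A)\le\frac{\theta|P|}{2n}+\frac{\theta}{2n}\le\frac{\theta|P|}{n}\le\frac{y(A)}n.\qquad□$$

### 6.2 The Policy

**Theorem 6.2.** *Consider independent sites satisfying (1), a pricing routine with overhead $m$, and $\epsilon>0$. There is a policy that flies at most*

$$6m\lceil1+1/\epsilon\rceil(\lceil\log N\rceil+1)$$

*missions in every period, and whose expected loss is at most $1+\epsilon$ times that of any policy flying one mission per period. It uses only forecasts and $O(\log N)$ calls to the routine per period.*

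*Proof.* We absorb the discount factor, or the indicator of the horizon, into $\ell^i(s,t)$. This preserves (1). Let $q=3\lceil1+1/\epsilon\rceil$ and $K=\lceil\log N\rceil$.

Consider the dyadic intervals $I=(a,a+n]$, where $n\in\{1,2,4,\dots,2^K\}$ and $a\ge0$ is a multiple of $n$. Each receives a set $A_I$ and unpaid fractions $f^i_I\in[0,1]$. Write $I'$ for the parent of $I$. If $n=2^K$, let $A_{I'}$ contain all sites and let $f^i_{I'}=1$.

*Selection.* The interval $I$ is processed at time $s_I=\max\{a-n,0\}$, after its parent. Let $h^i_I=\sum_{t\in I}G^i_{s_I}(t)$. Call the routine on $A_{I'}$, with weights $f^i_{I'}h^i_I$ and integer parameter $qn$. It returns $A_I$ and payments $y_I$. Define the fraction paid by

$$z^i_I=\begin{cases}f^i_{I'}&\text{if }i\in A_{I'}\setminus A_I,\\ y^i_I/h^i_I&\text{if }i\in A_I\text{ and }h^i_I>0,\\ 0&\text{otherwise,}\end{cases}$$

and set $f^i_I=f^i_{I'}-z^i_I$. Then $y^i_I=z^i_Ih^i_I$ on $A_{I'}$. For every $i$ and $t$,

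$$\sum_{I\ni t}z^i_I\le1,\quad\text{with equality unless }i\in A_{\{t\}}. \tag{9}$$

*Flights.* In period $t$ we visit $A_{\{t\}}$, which takes at most $mq$ missions. In addition, for each $I$ with $a\ge2n$, we visit all of $A_{I'}$ during $(a-2n,a-n]$. This set is known by time $a-2n$. Visiting it takes at most $2mq$ missions per period if $n<2^K$, and one singleton per period if $n=2^K$. For each $n$, these time ranges are disjoint. The total per period is at most $mq+2mqK+1\le2mq(K+1)$.

*Loss.* By (9) and part 1 of Lemma 4.1, our expected loss is at most $E\sum_Iy_I(A_{I'})$.

Every $i\in A_{I'}$ has $\tau^i_{s_I}\ge a-2n$. This follows from the flights if $a\ge2n$, and is trivial otherwise. The sites that $\sigma$ visits during $(a-2n,a+n]$ are covered by $3n$ missions. They therefore account for at most a fraction $3/q\le\epsilon/(1+\epsilon)$ of $y_I(A_{I'})$. Every other site of $A_{I'}$ has $\tau^{*i}_t\le\tau^i_{s_I}$ for all $t\in I$. Hence

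$$y_I(A_{I'})\le(1+\epsilon)\sum_i\sum_{t\in I}z^i_I\,\tilde G^i_{s_I}(t).$$

Sum over $I$ and take expectations. By (9) and part 2 of Lemma 4.1, the right side is at most $1+\epsilon$ times the expected loss of $\sigma$. □

*Remark.* For $\epsilon\le1$, the fleet grows by a factor $O(\epsilon^{-1}\log N)$ in cases 1 and 2 of Lemma 6.1, and $O(\gamma\epsilon^{-1}\log^2N)$ in case 3. In case 3, deterministic polynomial-time policies need a factor $\Omega(\log N)$ unless P = NP. To see this, let the missions be the subsets of the sets of a set cover instance, and let $\ell^i(s,t)=\mathbb 1\{s=0,\ t=k\}$. If $k$ sets suffice, the optimal loss is zero. A policy with zero loss and $\kappa$ missions per period finds a cover with $\kappa k$ sets, and approximating set cover within $o(\log N)$ is NP-hard [DS14].

## 7 Limits of the Reduction

In this section a policy knows the laws of the sites and has unlimited computing power. However, it learns about the routes only by calling an exact static solver. The bounds on the number of calls are assumed to hold whatever the answers are.

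### 7.1 The Logarithmic Factor Is Necessary

**Theorem 7.1.** *Let $T=2^d$, with $d$ sufficiently large. There are $N\le T^6$ independent two-state sites, with time-dependent transitions and missed-event losses, that have the following property. For every policy making at most $2^T$ planner calls in the first $T$ periods, there are a cost satisfying (2) and a 1-planner for which the policy costs at least $(d/128)J^*$. This holds both for horizon $T$ and for the discount factor $2^{-1/T}$.*

**The sites.** Identify period $t\le T$ with the vertex of the $d$-cube given by the binary digits of $t-1$. Each of the $Td/2$ edges $\{t,t'\}$, $t<t'$, carries a *group* of $T^4$ sites, indexed by $\mathbb F_2^{4d}$, with *time window* $[t,t']$. A site of this group is in state 0 before period $t$. In period $t$ it moves to state 1 with probability $\eta=1/(2N)$, and it never changes again. If it is in state 1, it produces one event, of value $Td/\eta$, in period $t'$.

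**The cost.** Assign each site, independently and uniformly, to one endpoint of its edge. Let $K_v$ be the set of sites assigned to vertex $v$. There are three types of basic sets.

1. For a set $U$ of vertices, the union of the groups with both endpoints in $U$. Its price is $|U|$.
2. For a vertex $v$, any set consisting, in each of the $d$ groups at $v$, of a set $\{x:\xi\cdot x=1\}$ and up to $T^3$ further *free* sites. The vector $\xi$ and the free sites are chosen separately in each group. Its price is 1.
3. The set $K_v$. Its price is 3.

Let $c(S)$ be the least price of a cover of $S$, and define $c_0(S)$ in the same way without type 3. Both satisfy (2), and $c_0$ is not random. The hyperplanes come from the classical integrality gap example for set cover [Vaz01]. The planner returns the first optimal set in a fixed order, together with its cost.

**Lemma 7.2.** *For a fixed query $(A,w)$, the planners for $c$ and $c_0$ give the same answer, except with probability $2^{-T-2}$.*

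*Proof.* Put $w=0$ outside $A$, and order each group by decreasing $w$. A *prefix* of a linear subspace $H$ of a group is an initial segment of $H$ in this order. A group has at most $2^{16d^2}$ subspaces. By Hoeffding's inequality,

$$|P\setminus K_v|\ge|P|/2-T^3/2 \tag{10}$$

holds for all groups, both endpoints $v$, and all prefixes $P$ of all subspaces, except with probability

$$Td\cdot2^{16d^2}\cdot T^4e^{-T^2/2}\le2^{-T-2}.$$

Also, for each $H$ there is a vector $\xi$ such that every prefix $P$ of $H$ satisfies

$$|P\cap\xi^\perp|\le|P|/2+T^3/2. \tag{11}$$

Indeed, for uniform $\xi$, the sum $X_P=\sum_{x\in P}(-1)^{\xi\cdot x}$ has $E\,X_P^2=|P|\le T^4$. So $|X_P|>T^3/2$ has probability at most $4/T^2$. At most $2T$ nonempty prefixes have length divisible by $T^3/2$, and some $\xi$ therefore gives $|X_P|\le T^3/2$ for all of them. Then $|X_P|\le T^3$ for every prefix, which implies (11).

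Assume (10). The static problem amounts to choosing a family of basic sets that minimizes price plus uncovered weight. Suppose an optimal family uses $K_v$ exactly for $v\in U$, where $U\ne\emptyset$. Replace these sets by the type 1 set for $U$ and one new type 2 set at each $v\in U$. This lowers the price by at least $|U|$. We show that the uncovered weight need not increase.

It suffices to consider a group with exactly one endpoint $v$ in $U$ that lies in no type 1 set of the family. Suppose the original family has $j$ sets of type 2 at its endpoints. Without their free sites, these leave a subspace $H$ uncovered. So at least $(|P\setminus K_v|-jT^3)^+$ sites of each prefix $P$ of $H$ were uncovered.

Give the new set the vector $\xi$ from (11). Reassign all $(j+1)T^3$ free sites in this group to the heaviest sites of $H\cap\xi^\perp$. The number of uncovered sites in $P$ becomes $(|P\cap\xi^\perp|-(j+1)T^3)^+$, which is no larger, by (10) and (11). Since this holds for every prefix, the uncovered weight is no larger. This contradicts optimality.

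No optimal family therefore uses type 3. It follows that $c$ and $c_0$ have the same optimal sets, with the same costs. □

**Lemma 7.3.** *If $S_1,\dots,S_T$ visit every site within its time window, then $\sum_tc_0(S_t)\ge Td/4$.*

*Proof.* Fix cheapest covers of the sets $S_t$. Consider a type 1 set for $U$, flown at time $t$, and an edge inside $U$ whose window contains $t$. If its endpoints differ in digit $k$, then both agree with $t$ in all higher digits. For exactly one endpoint, $k$ is the highest digit in which it differs from $t$, and that endpoint determines the edge. Thus the set serves at most $|U|$ groups within their windows.

A group not served in this way must be covered by some number $j$ of type 2 sets. This requires $2^{-j}T^4\le jT^3$, so $4^j\ge T$ and $j\ge d/2$. Each type 2 set meets at most $d$ groups. The number of groups, $Td/2$, is therefore at most twice the total price. □

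*Proof of Theorem 7.1.* A policy that knows $c$ can visit $K_t$ in period $t$, together with any site seen in state 1 whose event occurs at $t$. It misses nothing. Since $c(\{i\})\le1$, we get $J^*\le3T+\eta N\le4T$.

Now fix the seed of the given policy. Consider its *reference run*, in which all observations are 0 and the planner answers according to $c_0$. This run has fixed queries and fixed sets $S_1,\dots,S_T$. Add $T$ queries, with $A=S_t$ and all penalties greater than $T$. Their answers give the costs of the sets $S_t$. By Lemma 7.2, with probability at least $1/2$ all these queries have the same answers under $c$ and $c_0$. This event is independent of the states.

Suppose the reference run visits every site within its window. All states stay at 0 with probability at least $1/2$, so Lemma 7.3 gives an expected cost of at least $Td/16$.

Otherwise the reference run omits some site during its window. With probability at least $\eta/2$, this site alone moves to state 1. If the answers also agree, the policy follows the reference run to the end of that window and misses the event. The expected cost is then at least $Td/4$.

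Discounting reduces these bounds by a factor of at most 2. Averaging over the seed and over $c$, some realization of $c$ gives a cost of at least $Td/32\ge(d/128)J^*$. □

### 7.2 The Reward Criterion

For missed events under a fleet constraint, minimizing the loss and maximizing the reward have the same optimal policies. Their approximability is very different, even for the sites of [LDF07].

**Theorem 7.4.** *Let $k$ be a sufficiently large integer and $\alpha=1-k^{-2}$. There are $N=4k^{16}$ independent two-state sites, with constant states and unit rewards, that have the following property. Suppose a policy calls an exact maximum-weight solver at most $2^k$ times in the first $k^4$ periods. Suppose also that it flies at most $\sqrt k$ missions per period, each contained in one returned by the solver. Then, for some family $\mathcal F$ and some exact solver, it earns at most $24/\sqrt k$ times the optimal reward with one mission per period.*

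*Proof.* Let $h=k^2$ and $q=h^3$. Arrange the sites in $4h^2q$ rows and $q$ columns. Each is rewarding with probability $1/q$.

The *public* missions are the subsets of a row, and the sets consisting of at most $h$ sites of one column and at most $k$ arbitrary sites. Choose $h$ *secret* rows uniformly at random. The family $\mathcal F$ also contains every set with at most one site in each secret row and none elsewhere. Whenever a public mission is optimal, the solver returns the first such mission in a fixed order.

A policy that knows $\mathcal F$ can inspect the secret rows in $h$ periods, and then keep visiting one rewarding site in each row that has one. It earns at least $(1-1/e)h\cdot\alpha^hh\ge h^2/8$.

Fix a query. Rank the rows by their largest weight, and call the first $hq$ rows *leading*. Some column contains the heaviest sites of $h$ leading rows. Suppose at most $k$ secret rows are leading. In a non-public mission, keep the sites in leading rows and replace the others by distinct unused sites among those $h$. The result is public and at least as heavy. More than $k$ secret rows are leading with probability at most $\binom hk(4h)^{-k}\le4^{-k}$.

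Now run the policy with only the public missions available. Its queries are independent of the secret rows. This run therefore agrees with the true run for $h^2$ periods, except with probability $2^k4^{-k}=2^{-k}$.

During those periods, the public run visits at most $h^2\sqrt k\cdot2h=2\sqrt k\,q$ sites of each column. Each newly visited site is rewarding with probability $1/q$, independently of the past. So it finds $k$ rewarding sites in a given column with probability at most $(2\sqrt k)^k/k!$. A given row contains $k$ rewarding sites with probability at most $1/k!$. For large $k$, except with probability $2^{-k}$, neither happens in any row or column, and every mission flown earns at most $2k$.

Averaged over the secret rows, the reward is thus at most

$$2k^{3/2}h+Nh\,(2^{1-k}+\alpha^{h^2})\le3k^{3/2}h.$$

Dividing by $h^2/8$ gives the result. □

## 8 Conclusion

For independent Markov targets that are observed exactly when visited, minimum-cost dynamic routing reduces to static routing with a logarithmic loss, and this order is optimal for efficient black-box reductions. The policy needs only forecasts of expected losses, so its guarantee does not depend on the state spaces.

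Several questions remain. Our lower bound does not exclude a better ratio for particular costs such as metric tours. For general fleet constraints, the augmentation needed lies between $\log N$ and $\log^2N$. Finally, Lemma 4.1 relies on independent sites and exact observations, and our policies rely on routes that start afresh in each period. Noisy sensors and travel lasting several periods are not covered.
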